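\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amsthm,amsfonts,hyperref}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}

\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Learn}{\mathsf{Learn}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Exponential Weights over Past Leaders:\\
Selective and Online Learning with an ERM Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study selective learning when the model class is available only through an oracle for empirical risk minimization (ERM). In this problem, a learner watches an arbitrary sequence of $n$ data points, picks a window of future points together with a model, and competes with the best model for that window. The algorithm of Qiao and Valiant keeps a weight for every model, and they asked whether an efficient algorithm can do as well.

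We answer this question in the oracle model. On every class of Littlestone dimension $d$, exponential weights over the \emph{past ERM solutions} runs in polynomial time and reaches excess risk $\eps$ from $(1/\eps)^{O(d/\eps)}$ points. We prove a matching lower bound for $d\ge 20\log_2(1/\eps)$, which holds for any number of oracle calls. With unrestricted access to the class, $(d/\eps)^{O(1/\eps)}$ points suffice.

We also determine the optimal regret of proper online learning with an ERM oracle. For every fixed $d\ge1$, it is $\tilde\Theta(T^{d/(d+1)})$ over $T$ rounds, and $O(T^3)$ expected calls attain it. If the oracle is called only on the full history, once per round, the optimal regret is $\tilde\Theta(T^{(d+1)/(d+2)})$. In terms of $d$, the best previous bound was $T^{1-2^{-\Theta(d)}}$, with $e^{o(T)}$ time per round. The one-call algorithm extends to real-valued losses, and it improves the number of best responses needed to solve an infinite zero-sum game from $2^{O(d/\eps^2)}$ to $(1/\eps)^{O(d)}$.
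\end{abstract}

\section{Introduction}

We consider a learner that must choose a model for future data, with no assumption on how the data are generated. In \emph{selective learning}~\cite{QV19,QV21}, the learner decides when to deploy a model and for how long. Its performance is then compared with that of the best model for the chosen period. Qiao and Valiant~\cite{QV21} showed that on a finite class $\L$ and any sequence of length $n$, the expected gap can be made $O((\log\log|\L|+\log\log n)/\log n)$.

This bound is meaningful for enormous classes, but the algorithm behind it samples from a distribution over the whole class. What one usually has for a large class is a training procedure, which takes a data set and returns a model that fits it. The standard abstraction of such a procedure is an \emph{ERM oracle}. Qiao and Valiant left the computational complexity of selective learning open. They also showed that the VC dimension cannot stand in for $\log|\L|$ when the class is infinite.

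In this work, we determine what an ERM oracle can achieve. The question leads to a more basic one, raised by Assos et al.~\cite{AAD23}: how small can the regret of an online learner be if the oracle is its only access to the class? We need the \emph{proper} version of this question, in which the learner plays models from the class. The same version arises in games, where a player has to play one of its actions.

Our main algorithm is simple. After each round it calls the oracle on all the data so far, and it adds the answer, the \emph{leader}, to a pool. It then runs exponential weights on the pool. The difficulty is that the learner is judged against \emph{future} leaders, which it has not seen. We show that in a class of small dimension, every long sequence of leaders has a subsequence whose members nearly agree on every data point. A mixture of its early members then performs almost as well as its late members.

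\subsection{Problem Setting}

Let $\F$ be a class of models from an instance space $\X$ to a label space $\Y$, and write $\Z=\X\times\Y$. As in~\cite{QV21}, we identify each model with its loss function $\ell:\Z\to[0,1]$, and we write $\L$ for the class of these functions. \emph{Binary classification} is the case of $\Y=\{0,1\}$ and the zero-one loss. A \emph{batch} $\mu$ is a finitely supported distribution on $\Z$, and $\ell(\mu)\coloneqq\E_{z\sim\mu}[\ell(z)]$. Data sequences are fixed in advance unless we say otherwise.

\begin{problem}[Selective Learning~\cite{QV21}]
The points $z_1,\ldots,z_n\in\Z$ are revealed in order. Exactly once, after seeing some number $t<n$ of them, the learner announces a length $w\in[n-t]$ and a model $\hat\ell\in\L$. Its excess risk is $\hat\ell(\mu)-\inf_{\ell\in\L}\ell(\mu)$, where $\mu$ is uniform on $z_{t+1},\ldots,z_{t+w}$.
\end{problem}

\begin{problem}[Proper Online Learning]
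There are $T\ge2$ rounds. In round $t$, the learner picks a distribution $p_t$ over $\L$, then sees a batch $\mu_t$ and pays $c_t\coloneqq\E_{\ell\sim p_t}[\ell(\mu_t)]$. Its regret is $\sum_t c_t-\inf_{\ell\in\L}\sum_t\ell(\mu_t)$. \emph{Online classification} is the case of binary classification in which each batch is a single point $z_t=(x_t,y_t)$.
\end{problem}

We use the access model of~\cite{AAD23}, with a full ERM oracle.

\begin{definition}[Oracle Learners and Leader-Based Learners]\label{def:oracle}
An ERM oracle is a fixed map that sends each batch $\mu$ to a minimizer of $\ell(\mu)$ over $\L$, and sends the empty query to an arbitrary model. An \emph{oracle learner} may query batches built from instances that it has seen, with any labels and weights. It may evaluate the returned models on those instances, and it may play only returned models. An online oracle learner is \emph{leader-based} if its only query before round $t$ is the average of $\mu_1,\ldots,\mu_{t-1}$.
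\end{definition}

We assume that minimizers exist, and a guarantee must hold however the oracle breaks ties. Remark~\ref{rem:names} extends the lower bounds to learners that may also name arbitrary models and instances.

\begin{definition}[Dimension]
Fix $\gamma>0$. Every nonempty $V\subseteq\L$ has $\dim_\gamma(V)\ge0$. It has $\dim_\gamma(V)\ge k+1$ if, for some $z\in\Z$ and real $\theta$, both $\{\ell\in V:\ell(z)\le\theta\}$ and $\{\ell\in V:\ell(z)\ge\theta+\gamma\}$ are nonempty and have dimension at least $k$.
\end{definition}

This is the sequential fat-shattering dimension~\cite{RST15}. In binary classification, $\dim_\gamma(\L)$ equals the Littlestone dimension~\cite{Lit88} of $\F$ for every $\gamma\le1$. Below, $O_d$ and $\Omega_d$ hide factors that depend only on $d$. All other constants are absolute.

\subsection{Overview of Results}

\paragraph{Selective learning with an oracle.}
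Our first result is an efficient selective learner for every class of finite dimension.

\begin{theorem}\label{thm:sel-upper}
There is a constant $C$ for which the following holds. Let $\eps\in(0,1/2]$, $d\ge1$, $\dim_{\eps/24}(\L)\le d$ and $n\ge(1/\eps)^{Cd/\eps}$. Then an oracle learner achieves expected excess risk at most $\eps$ on every sequence of $n$ points. It makes at most $n^{\eps/3}$ oracle calls and at most $n^{1+\eps/3}$ model evaluations.
\end{theorem}

We prove Theorem~\ref{thm:sel-upper} in Section~\ref{sec:leaders}. The learner chooses its window without looking at the data, and it does not need to know $d$. The next theorem, proved in Appendix~\ref{sec:sel-lower}, shows that neither adaptive windows nor additional calls can improve the bound.

\begin{theorem}\label{thm:sel-lower}
Let $\eps\le1/32$, $d\ge20\log_2(1/\eps)$ and $n\le(1/\eps)^{d/(600\eps)}$. There are a binary class of Littlestone dimension at most $d$ and an ERM oracle for it such that every oracle learner has expected excess risk at least $\eps$ on some sequence of $n$ points.
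\end{theorem}

Thus, for a large constant $C$ and $C\log\log n\le d\le\frac12\log n$, the optimal excess risk of oracle learners on classes of Littlestone dimension $d$ is
\[
\Theta\left(\frac{d}{\log n}\cdot\log\frac{\log n}{d}\right).
\]
Unrestricted access to the class gives $O((\log d+\log\log n)/\log n)$; see Section~\ref{sec:discuss}. So the oracle preserves the dependence on $n$, and it is exponentially worse in the dimension.

\paragraph{Online learning with one call per round.}
Theorem~\ref{thm:sel-upper} rests on a regret bound for the \emph{past-leaders algorithm} (Algorithm~\ref{alg:leaders}), whose only parameter is $T$.

\begin{theorem}\label{thm:leaders}
Let $\gamma>0$, $\dim_\gamma(\L)\le d$ and $\lambda=T^{1/(d+2)}$. On every sequence of $T$ batches, Algorithm~\ref{alg:leaders} has regret at most
\[
\left(8\gamma+480\cdot\frac{1+\ln\lambda}{\lambda}\right)T.
\]
In particular, its regret is $O(T^{(d+1)/(d+2)}\log T)$ on binary classes of Littlestone dimension $d$.
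\end{theorem}

Hence a single algorithm, with one oracle call per round, has vanishing average regret on every class whose dimension is finite at all scales. In binary classification, this covers every class that can be learned online at all~\cite{Lit88,BPS09}.

\paragraph{The optimal regret of proper learners.}
Queries on relabeled data improve the exponent, as we show in Section~\ref{sec:optimal}.

\begin{theorem}\label{thm:optimal}
For online classification with Littlestone dimension $d\ge1$, an oracle learner achieves regret $O_d\big(T^{d/(d+1)}(\log T)^{1/(d+1)}\big)$ with $O_d(T^3)$ oracle calls in expectation.
\end{theorem}

Both exponents are exact for every $d$. The proof is in Appendix~\ref{sec:online-lower}.

\begin{theorem}\label{thm:online-lower}
For every $d\ge1$ and all sufficiently large $T$, there are a binary class of Littlestone dimension at most $d$ and an ERM oracle for it such that, in online classification:
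\begin{enumerate}
\item every oracle learner has expected regret $\Omega_d(T^{d/(d+1)})$ on some realizable sequence;
\item every leader-based learner has expected regret $\Omega_d(T^{(d+1)/(d+2)})$ on some sequence.
\end{enumerate}
\end{theorem}

\paragraph{Equilibria from best responses.}
In a game with losses in $[0,1]$, each action of player $i$ is a function of the other players' actions. Let $\L_i$ be the class of these functions. An ERM oracle for $\L_i$ is a best-response oracle.

\begin{corollary}\label{cor:games}
Let $\eps\in(0,1/2]$ and $d\ge1$. Consider a game with finitely many players and arbitrary action sets, in which $\dim_{\eps/32}(\L_i)\le d$ for all $i$. An $\eps$-approximate coarse correlated equilibrium can be found with $\big(O(\eps^{-1}\log(1/\eps))\big)^{d+2}$ best responses per player. So can an $\eps$-approximate Nash equilibrium, if the game is two-player and zero-sum. An $\eps$-approximate correlated equilibrium can be found with $(1/\eps)^{O(d/\eps)}$ best responses per player.
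\end{corollary}

The proof is in Appendix~\ref{sec:omitted}. For zero-sum games, the bound of~\cite{AAD23} in terms of this dimension is $2^{O(d/\eps^2)}$.

\subsection{Related Work}

Selective learning grew out of selective prediction~\cite{Dru13,QV19}. Later variants restrict the stopping times~\cite{LQ25} or the feedback~\cite{BCC26}. Our reduction from selective to online learning is the hybrid scheme of~\cite{QV21}, with a different online learner inside. A similar scheme underlies the swap regret algorithms of~\cite{DDFG24,PR24}.

The closest work on online learning is that of Assos et al.~\cite{AAD23}. Their proper learners have regret $\tilde O(T^{(2\tau+2)/(2\tau+3)})$ on realizable data and $\tilde O(T^{(2\tau+3)/(2\tau+4)})$ in general. Here $\tau$ is the threshold dimension, which can be exponential in $d$. The general learner uses $T^d$ calls and $e^{o(T)}$ time per round. For improper learners, \cite{AAD23,KS24} prove mistake bounds of $2^{O(d)}$. Attias, Hanneke and Ramaswami prove a regret lower bound of $\Omega(\sqrt{2^dT})$~\cite{AHR25}. They also obtain improper regret $\tilde O(2^{O(d)}\sqrt T)$ from $O(T^{v+1})$ calls to a weaker oracle, where $v$ is the VC dimension~\cite{AHR26}. We know of no earlier lower bound with exponent above $1/2$ for fixed $d$ and unlimited calls.

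Hazan and Koren~\cite{HK16} showed that an oracle gives only a quadratic speedup for general finite classes. Like our lower bounds, theirs hides good models behind ties. Oracle-efficient learning is also possible under distributional assumptions on the instances~\cite{BH26,VBRS26}, which we do not make.

Several of our tools are known. Experts algorithms over a pool of oracle answers appear in~\cite{HK16,AAD23}. Our weights combine the second-order update of~\cite{KvE15} with sleeping experts~\cite{FSSW97}. Finding a large subset that nearly agrees on every point is an idea of Malliaris and Shelah~\cite{MS14}, to which Lemma~\ref{lem:subset} adds control over time. Section~\ref{sec:optimal} uses the mistake-guessing experts of~\cite{BPS09} and random offsets in the style of~\cite{KV05,MPX13}.

\subsection{Discussion}\label{sec:discuss}

\paragraph{Remaining questions.}
We do not know whether Theorem~\ref{thm:sel-upper} is tight when $d$ is much smaller than $\log(1/\eps)$. The online bounds are tight only up to logarithmic factors and functions of $d$, and the constant in Theorem~\ref{thm:optimal} is doubly exponential in $d$. Finally, our lower bounds concern proper black-box learners. A particular class may admit better algorithms.

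\paragraph{Which classes are learnable?}
The Littlestone dimension is the right replacement for $\log|\L|$. We prove the following in Appendix~\ref{sec:omitted}.

\begin{proposition}\label{prop:char}
A binary class can be selectively learned with worst-case expected excess risk tending to $0$ as $n\to\infty$ if and only if its Littlestone dimension is finite.
\end{proposition}

With unrestricted access to such a class, a randomized proper learner has regret $\tilde O(\sqrt{dT})$~\cite{HLM21}. Feeding it one random point from each batch gives the same expected regret on batches. By Lemma~\ref{lem:reduction} below, $(d/\eps)^{O(1/\eps)}$ points then suffice for excess risk $\eps$.

\paragraph{The effect of realizability.}
On realizable sequences, Algorithm~\ref{alg:leaders} already attains the exponent $d/(d+1)$ (Lemma~\ref{lem:realizable}). Noise therefore raises the optimal exponent for leader-based learners, but not for general oracle learners.

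\section{The Past-Leaders Algorithm}\label{sec:leaders}

In this section we prove Theorems~\ref{thm:leaders} and~\ref{thm:sel-upper}. Let $H=\{2^{-1},2^{-2},\ldots,2^{-\lceil\log_2T\rceil}\}$ be a grid of learning rates.

\begin{algorithm2e}[H]
\caption{Exponential Weights over Past Leaders}\label{alg:leaders}
Set $W(j,\eta)\gets0$ for all $0\le j<T$ and $\eta\in H$\;
\For{$t=1,\ldots,T$}{
  $\ell_{t-1}\gets$ the oracle's answer on the average of $\mu_1,\ldots,\mu_{t-1}$\;
  Add $1$ to $W(j,\eta)$ for all $j<t$ and $\eta\in H$\;
  Play $\ell_j$, for $j<t$, with probability proportional to $\sum_{\eta\in H}\eta W(j,\eta)$\;
  Observe $\mu_t$, pay $c_t$, and set $r_t(j)\gets c_t-\ell_j(\mu_t)$ for all $j<t$\;
  Multiply $W(j,\eta)$ by $\exp(\eta r_t(j)-\eta^2r_t(j)^2)$ for all $j<t$ and $\eta\in H$\;
}
\end{algorithm2e}

The algorithm competes with each leader on every interval that starts after the leader is found. This follows from a standard potential argument.

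\begin{lemma}\label{lem:interval}
For all $0\le j\le m<t\le T$ and $\eta\in H$,
\[
\sum_{s=m+1}^t r_s(j)\le\frac{3\ln T}{\eta}+\eta\sum_{s=m+1}^t r_s(j)^2.
\]
\end{lemma}

\begin{proof}
The playing rule gives $\sum_{j,\eta}\eta W(j,\eta)r_s(j)=0$ in each round $s$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the multiplications never increase the total weight. The total weight is therefore always at most $T^2|H|\le T^3$. On the other hand, $W(j,\eta)\ge1$ when round $m+1$ is played, so after round $t$ it is at least $\exp\big(\sum_{s=m+1}^t(\eta r_s(j)-\eta^2r_s(j)^2)\big)$. Take logarithms.
\end{proof}

The next lemma finds many leaders that nearly agree everywhere and are also spread out in time. For a nonempty set $S$ of integers, let $N(S)=\max S-\min S+1$.

\begin{lemma}\label{lem:subset}
Let $\dim_\gamma(\L)\le d$, let $I\subseteq[T]$ be nonempty, and let $\ell_t\in\L$ for $t\in I$. For all $\alpha\in(0,1)$ and $\delta\in[0,1]$, some nonempty $S\subseteq I$ has the following properties.
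\begin{enumerate}
\item[(a)] $|S|\ge\alpha^dT^{-\delta}|I|$.
\item[(b)] For every $z$ and $\theta$, one of the sets $\{t\in S:\ell_t(z)\le\theta\}$ and $\{t\in S:\ell_t(z)\ge\theta+\gamma\}$ has at most $\alpha|S|$ elements.
\item[(c)] The first $\lceil N(S)/4\rceil$ integers of $[\min S,\max S]$ include at least $\delta|S|/4$ elements of $S$, and so do the last $\lceil N(S)/4\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\dim(S)=\dim_\gamma(\{\ell_t:t\in S\})$. Choose a nonempty $S\subseteq I$ that maximizes
\[
F(S)=|S|\cdot\alpha^{\dim(S)}\cdot N(S)^{-\delta}.
\]
Part (a) follows from $|S|\ge F(S)\ge F(I)$. If both sets in (b) are nonempty, then one of them, $S'$, has $\dim(S')<\dim(S)$. Since $N(S')\le N(S)$ and $F(S')\le F(S)$, we get $|S'|\le\alpha|S|$. For (c), delete the elements in question from $S$. The remainder $S'$ is empty or has $N(S')\le\frac34N(S)$ and $\dim(S')\le\dim(S)$. Hence $|S'|\le(3/4)^\delta|S|\le(1-\delta/4)|S|$.
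\end{proof}

To bound the regret, we apply Lemma~\ref{lem:subset} to the times at which the regret, minus a linear drift, sets a record. Regret accumulates between any two such times. However, the learner cannot fall far behind between the early and late parts of $S$.

\begin{proof}[Proof of Theorem~\ref{thm:leaders}]
We may assume that $480(1+\ln\lambda)<\lambda$, since otherwise the bound is trivial. Set
\[
\alpha=\frac6\lambda,\qquad\delta=\frac1{\ln\lambda},\qquad\beta=4\gamma+\frac{40\alpha}{\delta}.
\]
Then $\alpha,\delta\in(0,1)$ and $\alpha/\delta\in[1/T,1/80]$, so some $\eta\in H$ lies in $[\alpha/\delta,2\alpha/\delta]$. Let $\ell_T$ be a leader after the last round, and define
\[
\Phi(t)=\min_{\ell\in\L}\sum_{s\le t}\ell(\mu_s),\qquad D(t)=\sum_{s\le t}c_s-\Phi(t)-\beta t.
\]
It suffices to show that $D(T)<\beta T$, because the regret is then below $2\beta T=(8\gamma+480\ln\lambda/\lambda)T$. Suppose instead that $D(T)\ge\beta T$.

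\paragraph{Record times.}
For each integer $q\in[1,\beta T]$, take the first time at which $D\ge q$, and let $I$ be the set of these times. They are distinct, because $D(0)=0$ and $D$ grows by at most $1$ per round. So $|I|=\lfloor\beta T\rfloor\ge20\alpha T/\delta$.

Take $S$ from Lemma~\ref{lem:subset} and write $N=N(S)$. Let $A$ and $B$ be the early and late parts of $S$ described in (c). Since $T^{1-\delta}=(\lambda/e)^{d+2}$,
\begin{equation}\label{eq:large}
|A|,|B|\ge\frac{\delta|S|}{4}\ge5\alpha^{d+1}T^{1-\delta}=\frac5\alpha\left(\frac6e\right)^{d+2}\ge\frac{10(d+2)}{\alpha}.
\end{equation}
In particular, $N\ge2$. Let $m=\max A$. Every $t\in B$ satisfies
\[
N\ge t-m\ge N+1-2\lceil N/4\rceil\ge N/4.
\]
If $t$ is the $i$-th element of $B$, then $D(t)-D(m)\ge i-1$ by the definition of $I$. Writing $\E_B$ for the average over $t\in B$, we obtain
\begin{equation}\label{eq:gain}
\E_B[D(t)-D(m)]\ge(|B|-1)/2.
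\end{equation}

\paragraph{A consensus loss.}
For $z\in\Z$, let $a(z)$ be the $(\lfloor\alpha|S|\rfloor+1)$-th smallest of the values $(\ell_t(z))_{t\in S}$. At most $\alpha|S|$ of these values are below $a(z)$. More than $\alpha|S|$ are at most $a(z)$, so by (b), at most $\alpha|S|$ are $a(z)+\gamma$ or higher. Let $a_s=\E_{z\sim\mu_s}[a(z)]$. Losses lie in $[0,1]$ and $x\mapsto x_+=\max\{x,0\}$ is convex, so
\begin{equation}\label{eq:consensus}
\sum_{t\in S}(\ell_t(\mu_s)-a_s-\gamma)_+\le\alpha|S|,\qquad
\sum_{t\in S}(a_s-\ell_t(\mu_s))_+\le\alpha|S|.
\end{equation}

\paragraph{The early leaders.}
Fix $t\in B$, and average Lemma~\ref{lem:interval} over $j\in A$. We have $r_s(j)^2\le1$ and $\alpha|S|/|A|\le4\alpha/\delta$. The first inequality in~\eqref{eq:consensus} therefore gives
\begin{equation}\label{eq:early}
\sum_{s=m+1}^t(c_s-a_s)\le\left(\gamma+\frac{4\alpha}\delta+\eta\right)N+\frac{3\ln T}\eta.
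\end{equation}

\paragraph{The late leaders.}
The leader $\ell_t$ has loss $\Phi(t)$ on the first $t$ rounds, and at least $\Phi(m)$ on the first $m$. Hence $\Phi(t)-\Phi(m)\ge\sum_{s=m+1}^t\ell_t(\mu_s)$. By the second inequality in~\eqref{eq:consensus},
\begin{equation}\label{eq:late}
\E_B\left[\sum_{s=m+1}^ta_s-\big(\Phi(t)-\Phi(m)\big)\right]
\le\sum_{s=m+1}^{\max S}\E_B\big[(a_s-\ell_t(\mu_s))_+\big]\le\frac{4\alpha}\delta N.
\end{equation}

Now add~\eqref{eq:early} and~\eqref{eq:late}, and use $t-m\ge N/4$:
\[
\E_B[D(t)-D(m)]\le\left(\gamma+\frac{8\alpha}\delta+\eta-\frac\beta4\right)N+\frac{3\ln T}\eta\le\frac{3\delta\ln T}{\alpha}=\frac{3(d+2)}\alpha.
\]
By~\eqref{eq:gain}, $|B|\le7(d+2)/\alpha$, which contradicts~\eqref{eq:large}. The statement for binary classes follows by letting $\gamma\to0$.
\end{proof}

Because Theorem~\ref{thm:leaders} allows batches, it can be used inside the hybrid scheme of~\cite{QV21}. We include their short argument for completeness.

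\begin{lemma}\label{lem:reduction}
Suppose that an online learner has expected regret at most $R$ on every sequence of $T$ batches, and that $n\ge T^K$. Then a selective learner that runs it once has expected excess risk at most $1/K+R/T$.
\end{lemma}

\begin{proof}
Draw $i\in\{0,\ldots,K-1\}$ uniformly. Cut the first $T^K$ points into segments of length $T^{i+1}$, and draw one segment uniformly. Cut it into $T$ blocks, and view them as batches $\mu_1,\ldots,\mu_T$. Draw $t\in[T]$ uniformly, run the online learner on $\mu_1,\ldots,\mu_{t-1}$, and announce block $t$ with a model drawn from $p_t$.

Partition the first $T^K$ points into blocks of length $T^i$, and let $L_i\in[0,1]$ be the mean, over these blocks, of the smallest average loss on the block. Given $i$, the expected benchmark is $L_i$, and the learner's expected loss is at most $L_{i+1}+R/T$. Averaging over $i$ bounds the excess risk by $(L_K-L_0)/K+R/T$.
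\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sel-upper}]
Apply Lemma~\ref{lem:reduction} to Algorithm~\ref{alg:leaders} with $K=\lceil3/\eps\rceil\le4/\eps$ and $T=\lfloor n^{1/K}\rfloor$. Then $\lambda=T^{1/(d+2)}\ge\frac12(1/\eps)^{C/12}$. For large $C$, this gives $480(1+\ln\lambda)/\lambda\le\eps/3$. Theorem~\ref{thm:leaders} with $\gamma=\eps/24$ now bounds the excess risk by $\eps$. There are at most $T\le n^{\eps/3}$ calls, and each returned model is evaluated on at most $n$ points.
\end{proof}

\section{A Near-Optimal Proper Algorithm}\label{sec:optimal}

In this section we prove Theorem~\ref{thm:optimal}. We first show that Algorithm~\ref{alg:leaders} has the desired regret on realizable data, so it can imitate any model whose predictions it is told. Those predictions can be recovered by guessing the rounds in which an improper learner errs. Trying all guesses would take time $T^{f(d)}$ for a growing function $f$. We avoid this by using the oracle to score the guesses, and simulating only those that are close to the lead.

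\begin{lemma}\label{lem:realizable}
In online classification with Littlestone dimension $d$, suppose that some model is correct in the first $T'\le T$ rounds. Then Algorithm~\ref{alg:leaders} pays at most $\rho_*\coloneqq18T(12\ln T/T)^{1/(d+1)}$ in these rounds.
\end{lemma}

\begin{proof}
Let $\alpha=(12\ln T/T)^{1/(d+1)}$. We may assume that $\alpha<1/18$. Define $D(t)=\sum_{s\le t}c_s-9\alpha t$, and suppose for contradiction that $D(T')\ge9\alpha T$. Define the record times $I\subseteq[T']$ as before, so that $|I|=\lfloor9\alpha T\rfloor\ge4\alpha T$. Lemma~\ref{lem:subset}, with $\gamma=1$ and $\delta=0$, gives a set $S$ with $|S|\ge48\ln T$.

Let $A$ and $B$ be the first and last $\lceil|S|/3\rceil$ elements of $S$. Put $m=\max A$ and $m'=\min B$. Counting the records between them gives $D(m')-D(m)\ge|S|/3-2>12\ln T$.

In any round $s\le m'$, all leaders indexed by $B$ are correct. By (b), at most $\alpha|S|$ leaders indexed by $S$ are wrong, so the average loss over $A$ is at most $3\alpha$. Next, use Lemma~\ref{lem:interval} with $\eta=1/2$ and $r_s(j)^2\le c_s+\ell_j(z_s)$. For each $j\in A$, it gives
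\[
\sum_{s=m+1}^{m'}c_s\le3\sum_{s=m+1}^{m'}\ell_j(z_s)+12\ln T.
\]
Averaging over $A$ yields $D(m')-D(m)\le12\ln T$, a contradiction.
\end{proof}

The next lemma combines experts that are expensive to run but have benchmarks that are cheap to compute.

\begin{lemma}\label{lem:sparse}
Consider at most $T$ experts and at most $T$ rounds, with losses in $[0,1]$. Expert $i$ has a fixed benchmark sequence $\Phi_i$, with $\Phi_i(0)=0$ and increments in $[0,1]$, and $\Phi_i(t)$ is revealed after round $t$. Suppose that whenever expert $i$ is started afresh after a round $m$, its loss in rounds $m+1,\ldots,t$ is at most $\Phi_i(t)-\Phi_i(m)+\rho$ for all $t\ge m$.

For every integer $M\ge1$, there is a randomized algorithm that plays mixtures of the experts and whose loss up to each time $t$ is always at most
\[
\min_i\Phi_i(t)+(M+1)\rho+O(M\sqrt{T\log T}).
\]
In each round, it runs at most $T^{1/M}+1$ experts in expectation.
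\end{lemma}

\begin{proof}
Set $\eta=\sqrt{\ln T/T}$ and $h=\rho+1+2\ln T/\eta$. Draw independent offsets $G_i\in\{0,\ldots,M\}$ with $\Pr[G_i\ge k]=T^{-k/M}$ for $0\le k\le M$. Define
\[
S_i(t)=\Phi_i(t)-hG_i,\qquad A_t=\{i:S_i(t)<\min_jS_j(t)+h\}.
\]
In round $t+1$, run only the experts in $A_t$, starting an expert afresh whenever it enters this set. If the current run of expert $i$ began after round $m$, let $\Psi_i(t)$ be $S_i(m)$ plus its loss in rounds $m+1,\ldots,t$. By assumption, $\Psi_i(t)\le S_i(t)+\rho$. Play the mixture with weights $e^{-\eta\Psi_i(t)}$ for $i\in A_t$.

\paragraph{The loss.}
Let $Z_t=\sum_{i\in A_t}e^{-\eta\Psi_i(t)}$ and $Z'_t=\sum_{i\in A_{t-1}}e^{-\eta\Psi_i(t)}$. Hoeffding's lemma gives $Z'_t\le Z_{t-1}e^{-\eta c_t+\eta^2/8}$, where $c_t$ is the loss of the mixture. Let $j$ minimize $S_j(t-1)$. Every $i\in A_t\setminus A_{t-1}$ has
\[
\Psi_i(t)=S_i(t)\ge S_i(t-1)\ge S_j(t-1)+h\ge\Psi_j(t)+2\ln T/\eta.
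\]
Its weight is thus at most $Z'_t/T^2$, and so $Z_t\le(1+1/T)Z'_t$. We also have $Z_0\le Te^{\eta hM}$. The minimizer of $S_i(t)$ lies in $A_t$, so $Z_t\ge e^{-\eta(\min_i\Phi_i(t)+\rho)}$. Together, these bounds give
\[
\sum_{s\le t}c_s\le\min_i\Phi_i(t)+\rho+hM+\frac{1+\ln T}\eta+\frac{\eta T}8.
\]

\paragraph{The number of running experts.}
Fix $t$ and $i$, and condition on all offsets except $G_i$. The event $i\in A_t$ has the form $G_i\ge k$ for an integer $k\ge0$. If $G_i\ge k+1$, then $i$ is the unique minimizer of $S_j(t)$ over $j$. Considering the cases $k<M$ and $k\ge M$, we get
\[
\Pr[i\in A_t]\le T^{1/M}\Pr[i\text{ is the unique minimizer}]+1/T.
\]
Summing over $i$ completes the proof.
\end{proof}

We use the following theorem of Kozachinskiy and Steifer~\cite{KS24}. There is a deterministic improper learner that makes at most $M=O(256^d)$ mistakes on every realizable sequence. It calls the oracle at most once per mistake, on examples that it has received, and it predicts by evaluating returned models on the current instance.

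\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
For a sequence $\sigma$ of labeled examples, let $V_\sigma$ be the set of models consistent with it. Call $\sigma$ \emph{valid} if $V_\sigma\ne\emptyset$ and the learner of~\cite{KS24}, when fed $\sigma$, errs on every example. A valid sequence has length at most $M$. Let $g_\sigma(x)$ be that learner's prediction on $x$ after $\sigma$. Let $L_{a,t}(f)$ be the loss of model $f$ in rounds $a+1,\ldots,t$.

For valid $\sigma$, we define a proper learner $\Learn(\sigma,a)$ that starts after round $a$. We prove, by induction on $k=M-|\sigma|$, that its loss up to every time $t$ is at most
\[
\min_{f\in V_\sigma}L_{a,t}(f)+\rho_k,
\]
for numbers $\rho_k$ given below, with $\rho_{-1}=0$. The final algorithm is $\Learn(\emptyset,0)$.

\paragraph{The experts.}
The procedure $\Learn(\sigma,a)$ runs an \emph{imitator}, which is a copy of Algorithm~\ref{alg:leaders} fed with the examples $(x_t,g_\sigma(x_t))$ for $t>a$. Let $P(t)$ be the imitator's loss on the true labels in rounds $a+1,\ldots,t$.

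There is one expert for each $s\in\{a+1,\ldots,T\}$. Let $\sigma_s$ be $\sigma$ followed by $(x_s,1-g_\sigma(x_s))$; it is known after round $s$. The benchmark of expert $s$ is
\[
\Phi_s(t)=\begin{cases}
P(t)&\text{if }t\le s\text{ or }V_{\sigma_s}=\emptyset,\\
P(s)+\min_{f\in V_{\sigma_s}}L_{s,t}(f)&\text{otherwise.}
\end{cases}
\]
When started after round $m$, expert $s$ copies the imitator through round $m'=\max\{m,s\}$. It then runs a fresh copy of $\Learn(\sigma_s,m')$ if $V_{\sigma_s}\ne\emptyset$, and it keeps copying the imitator otherwise. If $k=0$, every $V_{\sigma_s}$ is empty, so the recursion ends. The procedure combines these experts by Lemma~\ref{lem:sparse}, with parameter $M$ and $\rho=\rho_{k-1}$.

The benchmarks have increments in $[0,1]$ and do not depend on the offsets. The remaining assumption of the lemma follows from the induction hypothesis, because for $t\ge m'$, with minima over $V_{\sigma_s}$,
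\[
\min_fL_{m',t}(f)\le\min_fL_{s,t}(f)-\min_fL_{s,m'}(f).
\]

\paragraph{The regret.}
Fix $f\in V_\sigma$ and $t>a$. Let $s$ be the first round in $\{a+1,\ldots,t\}$ with $f(x_s)\ne g_\sigma(x_s)$, or let $s=t$ if there is none. Before round $s$, the imitator's labels are those of $f$. Lemma~\ref{lem:realizable} thus gives $P(s)\le L_{a,s}(f)+\rho_*+1$. If $s<t$, then $f\in V_{\sigma_s}$. In either case, $\Phi_s(t)\le L_{a,t}(f)+\rho_*+1$. The induction therefore goes through with
\[
\rho_k=(M+1)\rho_{k-1}+\rho_*+O(M\sqrt{T\log T}).
\]
For $d\ge1$ we have $\sqrt{T\log T}=O(\rho_*)$, and hence $\rho_M=O_d(\rho_*)$.

\paragraph{The oracle calls.}
One call decides whether $V_{\sigma_s}$ is empty. One call computes $\Phi_s(t)$, if each example of $\sigma_s$ is given $T+1$ times the weight of a data point. So each running copy of $\Learn$ makes $O(T)$ calls of its own per round.

Let $n_k$ be the largest expected number of copies running in a given round within a call $\Learn(\sigma,a)$ with $M-|\sigma|=k$, counting the call itself. The offsets of a call determine which of its children are running and when they were started, and the children draw fresh offsets. Hence $n_0=1$ and $n_k\le1+(T^{1/M}+1)n_{k-1}$, which gives $n_M\le3^MT$. The expected total number of calls is $O(3^MT^3)$.
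\end{proof}

\appendix

\section{Proof of the Selective Learning Lower Bound}\label{sec:sel-lower}

In all our lower bounds, the class is finite and ordered, and the oracle returns the first minimizer. A model is \emph{hidden} if an earlier model agrees with it on all instances seen so far. No query made so far can have returned a hidden model, so the learner cannot play one.

The construction has $K$ timescales, and models at shorter timescales are slightly more accurate. A model is therefore suboptimal on windows that are too short for its timescale. It is also suboptimal on longer windows, because it develops a small defect soon after it stops being hidden.

\begin{proof}[Proof of Theorem~\ref{thm:sel-lower}]
Let $b\ge2$ be the largest power of two with $b\le1/(16\eps)$. Set
\[
K=8b,\qquad k=\lfloor d/10\rfloor\ge10,\qquad B=b^k,
\]
and for $j\in[K]$ let $w_j=(B/16)^{j-1}$ and $W_j=Bw_j$. Since $b^6\ge32b>1/\eps$ and $k\ge d/11$,
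\[
W_K/2\ge(B/16)^K\ge b^{4kb}\ge(1/\eps)^{k/(48\eps)}\ge n.
\]

\paragraph{The defects.}
Write each $i,c\in\{0,\ldots,B-1\}$ with $k$ digits in base $b$, most significant first. For a digit $r$, set $g_i(c,r)=1$ if $i<c$ and the digit of $i$ at the first position where $i$ and $c$ differ is $r$. Otherwise set $g_i(c,r)=0$. For uniform $r$, the probability that $g_i(c,r)=1$ is $1/b$ if $i<c$, and $0$ if $i\ge c$.

\paragraph{The class and the data.}
A \emph{frame} of level $j$ is a time interval $(aW_j/2,\,aW_j/2+W_j]$, where $a\ge0$ is an integer with $aW_j/2<n$. Every window of length at most $W_j/2$ lies in a frame of level $j$. Frames with the same level and the same parity of $a$ are disjoint. We divide each frame of level $j$ into $B$ blocks of length $w_j$, numbered $0,\ldots,B-1$.

An instance is a triple $(t,r,u)\in[n]\times\{0,\ldots,b-1\}\times[2K]$. The instance at time $t$ is $(t,r_t,u_t)$, where all the $r_t$ and $u_t$ are independent and uniform. All labels are $0$.

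The first model of the class is the constant $1$. For every frame $I$, of level $j$, and every $i\in\{0,\ldots,B-1\}$, there is also a model $f_{I,i}$. It outputs $0$ on $(t,r,u)$ exactly when
\[
t\in I,\qquad u>j,\qquad\text{and}\qquad g_i(c,r)=0,
\]
where $c$ is the block of $I$ that contains $t$. The models of each frame are ordered by increasing $i$.

Let $q_j=1-j/(2K)\ge1/2$. The model $f_{I,i}$ is correct with probability $q_j$ in blocks $c\le i$, with probability $q_j(1-1/b)$ in blocks $c>i$, and never outside $I$. In particular, the last model $f_{I,B-1}$ is correct with probability $q_j$ throughout $I$.

\paragraph{Bounding the dimension.}
We use two classical facts. The Littlestone dimension is at most the mistake bound of any deterministic learner~\cite{Lit88}. Given $N$ experts, one of which makes at most $m$ mistakes, weighted majority makes at most $2.5(m+\log_2N)$ mistakes~\cite{LW94}.

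An expert guesses a level $j$, a parity, and a set $J\subseteq[k]$. It predicts $1$ until its first mistake, so it never errs if the target is the constant model. Suppose that the target is $f_{I,i}$ and that the level and parity are guessed correctly. Then the first mistake identifies $I$. It remains to predict $g_i(c,r)$ on instances with $t\in I$ and $u>j$.

The expert keeps a prefix $\pi$ of the digits of $i$, initially empty. If $\pi$ is not a prefix of $c$, then $\pi$ determines $g_i(c,r)$. Otherwise the expert predicts $0$. A mistake shows that $i$ begins with $c_1\cdots c_{l-1}r$ for some $l>|\pi|$. The expert takes $l$ to be the least element of $J$ above $|\pi|$, and it updates $\pi$. An expert whose guesses become inconsistent predicts $1$ from then on.

On every realizable sequence, some $J$ makes all these updates correct, and that expert errs at most $k+1$ times. There are $2^{k+1}K$ experts, so the dimension is at most $5(k+1)+2.5\log_2K\le d$.

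\paragraph{Every decision is suboptimal.}
Condition on the history up to the learner's decision, which consists of a window $(t,t+w]$ and a model. The future $r_s$ and $u_s$ are still uniform. It suffices to find a model whose expected accuracy on the window is higher by at least $1/(16b)\ge\eps$.

If a frame has not begun by time $t$, all its models are hidden by the constant model. If $t$ lies in block $c$ of $I$, the models $f_{I,i}$ with $i>c$ are hidden by $f_{I,c}$. There are three cases.
\begin{itemize}
\item The learner chooses the constant model, or a model whose frame covers at most a quarter of the window. Its accuracy is at most $1/4$. A frame of level $K$ contains the window, and its last model has accuracy $q_K=1/2$.
\item The learner chooses $f_{I,i}$ of level $j$, where $I$ covers more than a quarter of the window, and $w\ge8(w_j-1)$. Then $t$ lies in a block $c\ge i$ of $I$. At least $w/4-(w_j-1)\ge w/8$ times in the window lie in later blocks of $I$. Hence $f_{I,B-1}$ is better by at least $q_j/(8b)\ge1/(16b)$.
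\item The learner chooses a model of level $j$, and $w<8(w_j-1)$. Then $j\ge2$ and $w\le W_{j-1}/2$. A frame of level $j-1$ contains the window, and its last model is better by at least $q_{j-1}-q_j=1/(16b)$.
\end{itemize}
The expected excess risk on the random sequence is thus at least $\eps$, and the same holds for some fixed sequence.
\end{proof}

\begin{remark}\label{rem:names}
Suppose that the learner may also name arbitrary models and instances, as in~\cite{HK16}. Take any of our constructions, with $h$ models and instances in total, and give them distinct random names from $[N]$. Let unused names denote a copy of the first model, or an instance on which all models agree. A learner that tries $Q$ names it has not been shown hits a used one with probability $O(Qh/N)$, provided that $Q+h\le N/2$. Unless this happens, an oracle learner can simulate it.

For example, take $\eps=1/32$, $d=\Theta(\log n)$ and $N=n^{\lceil\log n\rceil}$ in Theorem~\ref{thm:sel-lower}, so that $h$ is polynomial in $n$. Every polynomial-time black-box learner then has excess risk at least $1/32-o(1)$. The algorithm of~\cite{QV21}, run on all $N$ names, achieves $O(\log\log n/\log n)$.
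\end{remark}

\section{Proofs of the Online Lower Bounds}\label{sec:online-lower}

Both parts of Theorem~\ref{thm:online-lower} use one class. The instances are the nodes of a complete $T$-ary tree of depth $d$, and the models are its leaves, ordered from left to right. A leaf outputs $1$ on the $d$ non-root nodes of its path from the root, and $0$ elsewhere. Predicting $0$ on every new instance makes at most $d$ mistakes, so the Littlestone dimension is at most $d$.

Each part uses only the subtree formed by the first $b\le T$ children of every node. We number its leaves $1,\ldots,b^d$. A leaf outside this subtree behaves on the subtree like a path that stops early. We place all such leaves last in the oracle's order, and we check below that they are never returned. If a construction ends before round $T$, we pad it with the root labeled $0$. The sequences are random but independent of the learner, so averaging gives a fixed sequence.

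\begin{proof}[Proof of Theorem~\ref{thm:online-lower}, Part (1)]
Let $b=\lfloor(T/2d)^{1/(d+1)}\rfloor$. For $j<b^d$, let $U_j$ be the set of roots of the maximal subtrees of the $b$-ary tree whose leaves all lie in $[j]$. These subtrees partition $[j]$, and $|U_j|\le db$.

All labels are $0$, and there are phases $j=1,\ldots,b^d-1$. In each round of phase $j$, the instance is uniform on $U_j$. The phase ends when the node that covers leaf $j$ is drawn. Leaf $b^d$ is always correct, so the sequence is realizable.

Before any round of phase $j$, leaves $j,\ldots,b^d$ output $0$ on all instances seen. Hence leaves $j+1,\ldots,b^d$ are hidden. To handle the leaves outside the $b$-ary tree, consider one that has output $0$ on all instances seen. It is hidden by leaf $j$. Any other such leaf lies below a node already seen, and thus below a node of $U_j$; for this part, it is harmless if the oracle returns it. So every model available to the learner lies below exactly one node of $U_j$, and it errs with probability $1/|U_j|$.

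This is also the probability that the phase ends. The learner's expected loss therefore equals the expected number of completed phases. The expected total length of the phases is at most $db^{d+1}\le T/2$, so all of them are completed with probability at least $1/2$. The expected regret is at least $(b^d-1)/2=\Omega_d(T^{d/(d+1)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online-lower}, Part (2)]
Let $b=\lfloor(T/(d+1))^{1/(d+2)}\rfloor$. Define the \emph{gain} of a model $f$ on $(x,y)$ as $(2y-1)f(x)$. This is the loss of the constant $0$ minus the loss of $f$. The regret is thus the largest total gain of a model minus the learner's total gain.

There are phases $j=2,\ldots,b^d$. Let $G_j$ be the largest total gain after phase $j$, with $G_0=G_1=0$. Let $v_j$ be the highest node whose leftmost leaf is $j$. No node in its subtree is shown before phase $j$, so all leaves below it begin the phase with the same gain. Phase $j$ has two stages.
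\begin{itemize}
\item \emph{Raising.} Show $(v_j,1)$ until the leaves below $v_j$ have gain $G_{j-1}$.
\item \emph{Walking.} Show leaf $j$ as the instance, with independent uniform labels. Stop after $b^2$ rounds, or earlier if the gain of leaf $j$ reaches $G_{j-1}+b$.
\end{itemize}

\paragraph{The regret.}
By induction, $G_{j-1}$ is attained by a leaf before $j$, whose gain does not change during phase $j$. Only leaf $j$ can exceed $G_{j-1}$ in this phase, and only while walking. Since ties favor earlier leaves, all leaders returned before the walking stage of phase $j$ lie in $[j-1]$. None of them is below $v_j$, so the learner gains nothing while raising. Its expected gain while walking is also $0$.

A simple random walk reaches $b$ within $b^2$ steps with probability $\Omega(1)$. Hence $\E[G_j-G_{j-1}]=\Omega(b)$, and the expected regret is $\Omega(b^{d+1})=\Omega_d(T^{(d+1)/(d+2)})$.

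\paragraph{The number of rounds.}
Let $|v|$ be the number of leaves of the $b$-ary tree below $v$. Let $j_0<j$ be the leftmost leaf below the parent of $v_j$. The leaves below $v_j$ have gain at least $G_{j_0-1}$ when phase $j$ begins: either $j_0=1$, or they were raised to that value in phase $j_0$. Each phase increases $G$ by at most $b$. So raising takes at most $b(j-j_0)\le b^2|v_j|$ rounds. The nodes $v_j$ are distinct and differ from the root, so $\sum_j|v_j|\le db^d$. Including the walks, the construction takes at most $(d+1)b^{d+2}\le T$ rounds.
\end{proof}

\section{Remaining Proofs}\label{sec:omitted}

\begin{proof}[Proof of Corollary~\ref{cor:games}]
Every player runs Algorithm~\ref{alg:leaders}, taking $\mu_t$ to be the product of the other players' distributions in round $t$. The algorithm computes $p_t$ deterministically, so Theorem~\ref{thm:leaders} applies even though the batches depend on earlier play. Take $\gamma=\eps/32$, and take $\lambda$ to be a large multiple of $\eps^{-1}\log(1/\eps)$. After $T=\lceil\lambda^{d+2}\rceil$ rounds, each player has average regret at most $\eps/2$. The average of the product distributions is then an $(\eps/2)$-approximate coarse correlated equilibrium. In a two-player zero-sum game, its marginals form an $\eps$-approximate Nash equilibrium.

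For correlated equilibria, we use the reduction of~\cite[Theorem~1.1]{DDFG24}. Given a learner with average regret $\eps'$ after $T$ rounds against a convex set of losses, it gives a learner with average swap regret at most $\eps'+1/K$ after $T^K$ rounds, running $K$ copies at a time. Batches form a convex set, so we may apply it with $K=\lceil2/\eps\rceil$. When all players have average swap regret at most $\eps$, their average play is an $\eps$-approximate correlated equilibrium.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
Finite dimension suffices by Theorem~\ref{thm:sel-upper}. The converse extends the argument for thresholds in~\cite{QV21}. If the dimension is infinite, take a shattered tree of depth $n$, and let the data follow a uniformly random path from the root. Some model is correct on the whole sequence. Each label is uniform given its instance and all earlier data. Hence any model chosen by the learner has expected loss $1/2$ on its window, and the expected excess risk is $1/2$.
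\end{proof}

\end{document}
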